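# On the number of atout tickets needed to hide a record: sharp thresholds for federated updates with independent coordinates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Membership inference; Atout tickets; Perfect sample privacy; Moment problems

## Abstract

The Atout Ticket Protocol of Bouayad et al. lets a federated learning client overwrite some coordinates of its update, called tickets, while a trusted entity cancels the changes in the aggregate. We ask how many tickets are needed before the client's message stops revealing which records it holds. We study one message, sent after one gradient step on a large number $n$ of records. We assume that the $P$ standardized gradient coordinates are independent, with a common, known and sufficiently regular law.

The critical fraction of tickets is $\operatorname{erfc}(\sqrt{\ln 2})\approx 23.9\%$. With any larger fraction, the message can be made exactly independent of each record, for every $P$. With any smaller fraction and $P\gg n$, one test identifies a constant share of the records at a vanishing false-positive rate, whichever mask is used.

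This constant begins a sequence $\alpha_1<\alpha_2\le\alpha_3\le\cdots$, defined by a one-dimensional moment problem, with $1-\alpha_m\sim\sqrt{\pi/m}$. Against a server that already knows $t-1$ records, the threshold is $\alpha_t$ when $P\gg n^t$. For masks computed from the update alone, it is $\alpha_m$ when $n^m\ll P\ll n^{m+1}$. If the ticket positions are disclosed and $P\gg n$, no fixed fraction below one suffices.

## 1. Introduction

Federated Learning (FL) keeps records on the clients' devices, but the updates computed from them remain informative. A high-dimensional average can reveal whether a given record contributed to it [2,3], and averaged gradients are no exception [4]. Encrypting a whole update is expensive, so several systems protect only some of its coordinates [1,5].

The Atout Ticket Protocol (ATP) of Bouayad et al. [1] does this in an unusual way. A client adds a sparse *atout mask* to its model and sends the result to the server. It sends the negative of the mask, encrypted, to a Trusted Entity (TE), which restores the exact average over the clients. The mask may therefore take arbitrary values at no cost in accuracy, and its support need not be announced. Its cost is its number of nonzero entries, the *atout tickets*.

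Bouayad et al. ask how many tickets are needed to degrade a model, and they test privacy experimentally against reconstruction attacks. We put privacy itself in the constraint:

- **(RQ1)** How many tickets are needed to defeat every membership inference attack on a client's message?
- **(RQ2)** How does this number depend on what the server knows and on what the client inspects?
- **(RQ3)** Which coordinates should be tickets, and what should be written in them?

### 1.1. Erasing vs. disguising

A toy example shows why the freedom offered by ATP matters. Suppose that three records contribute independent fair signs $X_1,X_2,X_3$ to one coordinate, with sum $S$. Spend a ticket when $|S|=3$, which happens with probability $1/4$.

**Table 1.** Two ways to use the same tickets.

| $S$ | $-3$ | $-1$ | $1$ | $3$ |
|---|---|---|---|---|
| Erased message | $0$ | $-1$ | $1$ | $0$ |
| Disguised message | $1$ | $-1$ | $1$ | $-1$ |

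A nonzero erased message agrees with $X_1$ with probability $2/3$. Over many independent coordinates, this identifies the first record. The disguised message equals $-X_1X_2X_3$, which is independent of each record. Thus well-chosen false values also protect the coordinates that are sent unchanged. We determine how far this effect extends for large datasets.

### 1.2. Paper contributions

The privacy results concern one message and large $n$. Except for the last item, they use the independent-coordinate model of Assumption 1.

- **A sharp threshold for perfect privacy.** Any ticket fraction above $\alpha_t$ can make the message exactly independent of every $t$ records, in every dimension. Below $\alpha_t$, one attack defeats all masks once $P\gg n^t$ (Theorem 2).
- **A staircase for update-only masks.** If the client inspects only its update, the threshold is $\alpha_m$ for $n^m\ll P\ll n^{m+1}$ (Theorem 3).
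- **The constants.** We compute $\alpha_1$, give an optimal alteration map, and prove $1-\alpha_m\sim\sqrt{\pi/m}$ (Theorem 1).
- **The need to hide positions.** With disclosed positions and $P\gg n$, every fixed fraction below one fails (Proposition 1).
- **A bound for arbitrary networks.** One tracing inequality holds without independence between coordinates (Proposition 2).

The number $0.239$ is already known as the breakdown point of linear-programming decoding, from Dwork, McSherry and Talwar [6]. There it marks the failure of one algorithm. In our model, a suitable mask above it defeats every test of a single record.

Section 2 sets up the model, and Section 3 states the main results. Section 4 draws consequences for ATP, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1. Client updates

Fix a global model $\theta\in\mathbb R^P$. A client holds i.i.d. records $D_1,\dots,D_n$. Let $\mu_i$ and $s_i>0$ be the mean and standard deviation of the gradient coordinate $\partial_i\mathcal L(\theta,D_b)$. Put

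$$X_{bi}=\frac{\partial_i\mathcal L(\theta,D_b)-\mu_i}{s_i},\qquad U_i=\frac1{\sqrt n}\sum_{b=1}^nX_{bi}.$$

A full-batch step of size $\lambda$ produces the parameters $\theta_i-\lambda(\mu_i+s_iU_i/\sqrt n)$. Masking these parameters is equivalent to masking $U$ on the same support, so we call $U$ the update.

**Assumption 1.** The $X_{bi}$ are i.i.d. with a law $F$ that has finite moments of all orders. Its characteristic function satisfies $|\widehat F(\xi)|=O(|\xi|^{-\kappa})$ for some $\kappa>0$. The law $F$ and the numbers $\mu_i,s_i$ are public.

Gaussian, uniform and Laplace laws qualify. Independent coordinates are the usual setting for the theory of tracing attacks [3,7]. An exact instance is a linear neuron with absolute loss, evaluated at the true parameter, with independent symmetric features of law $F$ and independent, continuous, symmetric label noise.

### 2.2. Atout masks

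A *mask rule* is any randomized map from the records to a vector $\mathcal M\in\mathbb R^P$. The message is $V=U+\mathcal M$, and the number of tickets is $\|\mathcal M\|_0$. A rule is *update-only* if it depends on the records only through $U$. Random selection and selection by parameter magnitude, as used in [1], are of this kind.

### 2.3. Membership inference

In a *$t$-attack*, distinct indices $b_1,\dots,b_t$ are drawn uniformly, independently of everything else. The server receives $V$, the records $D_{b_2},\dots,D_{b_t}$, and a candidate. The candidate is either $D_{b_1}$ or a fresh independent record.

The probabilities that the server answers "member" in these two cases are its true-positive rate (TPR) and false-positive rate (FPR). Its *advantage* is their difference. Ordinary membership inference is the case $t=1$.

**Definition 1.** A rule is *$t$-private* if $V$ is independent of $D_T=(D_b)_{b\in T}$ for every set $T$ of $t$ indices.

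Every $t$-attack has advantage zero against such a rule. For $t=1$, this is the perfect sample privacy of Rassouli, Rosas and Gündüz [8].

These definitions concern the client's own message. ATP also releases the exact average over all clients. Our attacks do not need that average, and our privacy guarantees do not cover its release.

## 3. Atout tickets for membership privacy

### 3.1. The private atout ticket problem

RQ1 and RQ2 lead to an $\ell_0$ minimization over mask rules.

**Problem 1.** Minimize $\mathbb E\|\mathcal M\|_0/P$ over all $t$-private rules.

We will show that, as $n$ grows, its value is governed by a problem about two real random variables.

**Problem 2.** For $m\ge0$, let $\alpha_m$ be the minimum of $\Pr(V\ne Z)$ over all pairs $(Z,V)$ such that

$$Z\sim\mathcal N(0,1),\qquad \mathbb E[Z^j\mid V]=\mathbb E Z^j\quad(1\le j\le m).$$

The minimum is attained (Lemma 1). Clearly $\alpha_0=0$, and $\alpha_m$ is nondecreasing.

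### 3.2. Main results

**Theorem 1 (The constants).** *We have*

$$\alpha_1=\operatorname{erfc}(\sqrt{\ln2})=0.2390\ldots,\qquad \alpha_1<\alpha_2,\qquad 1-\alpha_m=(1+o(1))\sqrt{\pi/m}.$$

*With $a=\sqrt{2\ln2}$, an optimal pair for $m=1$ is*

$$V=\begin{cases}Z,&|Z|\le a,\\[2pt]-\operatorname{sign}(Z)\sqrt{-2\ln(1-e^{-Z^2/2})},&|Z|>a.\end{cases}\tag{1}$$

**Proof.** See Appendix A.3. □

**Theorem 2 (Arbitrary rules).** *Under Assumption 1, fix $t\ge1$ and $\alpha\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $F,t,\alpha$, such that the following hold for $n\ge n_0$.*

*(a) If $\alpha>\alpha_t$, then for every $P$ there is a $t$-private rule with*

$$\mathbb E\|\mathcal M\|_0\le\alpha P,\qquad \Pr(\|\mathcal M\|_0>\alpha P)\le e^{-cP}.\tag{2}$$

*(b) If $\alpha<\alpha_t$ and $P\ge Cn^t$, then a single $t$-attack has $\mathrm{TPR}\ge c$ and $\mathrm{FPR}\le Cn^t/P$ against every rule with $\mathbb E\|\mathcal M\|_0\le\alpha P$.*

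**Proof.** See Appendices A.5 and A.6. □

The rule in part (a) inspects the individual gradients. The next theorem gives the price of not doing so. We write $I$ for mutual information.

**Theorem 3 (Update-only rules).** *Under Assumption 1, fix $m\ge0$, $t\ge1$ and $\alpha\in(0,1)$. Constants may depend on $F,m,t,\alpha$.*

*(a) If $\alpha>\alpha_m$, then for $n\ge n_0$ and every $P$, some update-only rule satisfies (2) and*

$$I(V;D_T)\le CP/n^{m+1}\qquad(|T|=t).$$

*Suppose the client misjudges the means and computes this mask from $U+d$, where $d$ is fixed and $\|d\|_\infty\le c$. Then (2) still holds, and the information bound increases by at most $Cn^{-1}\sum_i|d_i|^{2m}$.*

*(b) If $\alpha<\alpha_m$, $n\to\infty$ and $P/n^m\to\infty$, then a single $1$-attack has $\mathrm{TPR}\to1$ and $\mathrm{FPR}\to0$ against all update-only rules with $\Pr(\|\mathcal M\|_0>\alpha P)\to0$.*

**Proof.** See Appendix A.7. □

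Call $\alpha$ *sufficient* if some sequence of rules has $\Pr(\|\mathcal M\|_0>\alpha P)\to0$ and makes the best advantage of a $t$-attack tend to zero.

**Corollary 1 (Phase diagram).** *Under Assumption 1, fix $m,t\ge1$, and let $n\to\infty$ with $n^m\ll P\ll n^{m+1}$. The infimum of the sufficient fractions is $\alpha_{\min(m,t)}$ for arbitrary rules and $\alpha_m$ for update-only rules.*

**Proof.** See Appendix A.8. □

For ordinary membership inference, a client that inspects individual gradients therefore needs about 24% of the coordinates, however large $m$ is. For a client that inspects only its update, the required fraction tends to one as $m$ grows.

## 4. Consequences for the Atout Ticket Protocol

### 4.1. Selection strategy

Formula (1) answers RQ3 for the first threshold. It selects coordinates by magnitude, as some strategies of [1] do. However, the relevant magnitude is that of the centered, standardized update, and the cutoff is about $1.177$ standard deviations.

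The 2% used by the random strategies of [1] lies far below $\alpha_1$. This does not contradict the experiments there, which concern particular reconstruction algorithms.

### 4.2. Alteration strategy

Formula (1) replaces a large value by a small value of the opposite sign. Each reported number is then either true or a stand-in for a large number on the other side, and the two cases balance in mean. Our private rules apply small corrections to an optimal pair of Problem 2. We do not claim that (1) alone is exactly private.

The ambiguity between the two cases is essential.

**Proposition 1 (Disclosed positions).** *Under Assumption 1, fix $\alpha<1$. Suppose the client also reveals a set $J\supseteq\operatorname{supp}\mathcal M$ with $\mathbb E|J|\le\alpha P$. For $n\ge n_0$ and $P\ge Cn$, a $1$-attack has $\mathrm{TPR}\ge c$ and $\mathrm{FPR}\le Cn/P$. The positive constants depend only on $F$ and $\alpha$.*

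**Proof.** See Appendix A.8. □

### 4.3. Arbitrary networks

Gradient coordinates of deep networks are dependent. The following bound still applies to them. It can be informative when the tickets cannot cover half of the update's $\ell_1$ mass.

**Proposition 2.** *Drop Assumption 1. Let $X$ be the matrix with rows $X_b=(X_{bi})_i$, and let $\rho^2$ be the largest eigenvalue of $\operatorname{Cov}(X_1)$. Let $\Delta$ be $\|U\|_1$ minus twice the sum of the $k$ largest $|U_i|$. For any rule with at most $k$ tickets and any $\tau>0$, at least*

$$\frac{(\sqrt n\,\Delta-n\tau)_+^2}{P\,\|X\|_{\mathrm{op}}^2}$$

*records satisfy $\langle X_b,\operatorname{sign}V\rangle>\tau$. A fresh record does so with probability at most $\rho^2P/\tau^2$.*

**Proof.** See Appendix A.8. □

## 5. Related work

### 5.1. Privacy attacks

**Tracing.** Homer et al. [2] introduced membership tests on released averages. Sankararaman et al. [3] showed that their power is governed by $P/n$, and Leemann et al. [4] analyzed such tests for gradients. Bun, Ullman and Vadhan [9] and Dwork et al. [7] trace heavily distorted releases when $P$ is of order $n^2$, up to logarithms. They draw the population means from a spread-out prior, and the releasing party is not given them. Our client knows the means, so their results do not conflict with Theorem 2(a).

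**Reconstruction with wrong answers.** Dwork, McSherry and Talwar [6] proved that linear-programming decoding of Gaussian queries tolerates arbitrary errors in a fraction of answers below $0.239\ldots$, and can fail above it. Their constant is the fraction of Gaussian coordinates that carries half of the $\ell_1$ mass. Our lower bound on $\alpha_1$ and Proposition 2 use this idea. The matching private mechanism and the higher thresholds are, to our knowledge, new.

### 5.2. Privacy-preserving releases

**Selective encryption.** FedML-HE [5] encrypts sensitive parameters. Its differential privacy analysis adds noise to the remaining ones. Later analyses bound reconstruction error under selective encryption [10,11]. Proposition 1 and Theorem 2(a) separate, in our model, messages with visible encrypted positions from the disguised messages that ATP allows.

**Perfect sample privacy.** Rassouli et al. [8] maximize mutual information subject to independence from each sample, and solve the finite-alphabet problem by linear programming. They also use parity as a motivating example. We instead maximize the probability of releasing the exact sum, and find a limit that does not depend on $F$.

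**Moment matching.** Alon, Goldreich and Mansour [12] and O'Donnell and Zhao [13] turn almost $t$-wise uniform distributions into exactly $t$-wise uniform ones. The latter work obtains the scale $n^{t/2}$ on the Boolean cube. Our Lemma 4 is a uniform-norm variant for general product spaces, which lets us repair a channel without changing its input law.

Benjamini, Gurel-Gurevich and Peled [14] connected limited independence to the moment problem. The atom bound used in Theorem 1 is classical [15]. Shifted discrete Gaussians have been used for approximate moment matching in statistical query lower bounds [16].

**Table 2.** Comparison with the closest results.

| Work | Setting | Conclusion |
|---|---|---|
| [1] | Sparse masks | Lower bound on the tickets needed to change a network's output |
| [6] | Gaussian queries with wrong answers | Sharp threshold for one decoder |
| [7,9] | Distorted means, unknown population | Tracing in dimension about $n^2$ |
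| [8] | Independence from each sample | Optimal disclosure in mutual information |
| This paper | Sparse masks, known product population | Sharp thresholds over all masks and all $t$-attacks |

## 6. Conclusion

For one message with independent gradient coordinates of known law, the number of tickets needed for membership privacy is determined by Problem 2. The first threshold is 23.9%. It rises when the server knows more records, or when the model grows and the client inspects only its update.

We have not found a closed form for $\alpha_m$ when $m\ge2$. We have not optimized $n_0$ or the cost of sampling the exactly private rule, and we report no experiments. The guarantees are distributional and do not imply differential privacy. Dependent coordinates, repeated use of the same records, and the joint leakage of the message and the aggregate remain open.

## Appendix A. Proofs

### A.1. Notations

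- $\gamma$ is the standard Gaussian law, $\varphi$ is its density, and $Z\sim\gamma$.
- $h_j$ is the orthonormal Hermite polynomial of degree $j$, so $\varphi^{(j)}=(-1)^j\sqrt{j!}\,h_j\varphi$. The constraints of Problem 2 say that $\mathbb E[h_j(Z)\mid V]=0$ for $1\le j\le m$.
- When treating one coordinate, we drop $i$ and write $X_1,\dots,X_n$, $U$ and $V$.
- $g_s$ is the density of $n^{-1/2}(X_1+\dots+X_{n-s})$. In particular, $U$ has density $g_0$.
- Constants $c,C$ may change between lines and never depend on $n$ or $P$.

All moments of $U$ are bounded uniformly in $n$. Hence $\mathbb E\chi(U)\to\mathbb E\chi(Z)$ for every continuous $\chi$ of polynomial growth.

### A.2. A dual certificate

**Lemma 1.** *The minimum in Problem 2 is attained. If $\alpha<\alpha_m$, there are bounded continuous functions $\psi_1,\dots,\psi_m$ and a continuous function $\chi$ of polynomial growth such that, for all $u,v$,*

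$$\Psi(u,v):=\sum_{j=1}^m\psi_j(v)h_j(u)\ge\mathbf 1\{u=v\}-\chi(u),\qquad c_0:=1-\alpha-\mathbb E\chi(Z)>0.\tag{3}$$

**Proof.** Let $\overline{\mathbb R}=[-\infty,\infty]$. The set $\mathcal C$ of laws on $\mathbb R\times\overline{\mathbb R}$ with first marginal $\gamma$ is convex and weakly compact. For $\pi\in\mathcal C$ and $\psi\in C(\overline{\mathbb R})^m$, put

$$\mathcal J(\pi,\psi)=\pi\{u=v\}-\int\Psi\,d\pi.$$

This is affine in each argument. It is upper semicontinuous in $\pi$, because the diagonal is closed and the fixed marginal makes $\Psi$ uniformly integrable. For such a function on a compact convex set times a convex set, Fan's minimax theorem [17] gives $\max_\pi\inf_\psi\mathcal J=\inf_\psi\max_\pi\mathcal J$.

The infimum over $\psi$ equals $\pi\{u=v\}$ if $\pi$ meets the moment constraints, and $-\infty$ otherwise. Replacing infinite values of $V$ by zero preserves the constraints and does not reduce agreement. So the left side is $1-\alpha_m$, and it is attained.

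For fixed $\psi$, set

$$\chi(u)=\max\Big\{1-\Psi(u,u),\ \max_{v\in\overline{\mathbb R}}\big(-\Psi(u,v)\big)\Big\}.$$

This function is continuous, has polynomial growth, and satisfies the pointwise inequality in (3). A near-maximizing $v$ can be chosen measurably among $u$ and the rationals, so $\max_\pi\mathcal J=\mathbb E\chi(Z)$. Since $1-\alpha_m<1-\alpha$, some $\psi$ gives $c_0>0$. □

### A.3. Proof of Theorem 1

**The value of $\alpha_1$.** For all real $u,v$,

$$u\operatorname{sign}(v)\ge|u|-2(|u|-a)_+-2a\mathbf 1\{u\ne v\}.\tag{4}$$

Since $\varphi(a)=\varphi(0)/2$, we have $\mathbb E|Z|-2\mathbb E(|Z|-a)_+=2a\Pr(|Z|>a)$. A feasible pair has $\mathbb E[Z\operatorname{sign}V]=0$. Thus (4) gives

$$\Pr(V\ne Z)\ge\Pr(|Z|>a)=\operatorname{erfc}(\sqrt{\ln2}).$$

To see that (1) is feasible, fix $v\in(0,a)$ and define $w>a$ by $\varphi(w)+\varphi(v)=\varphi(0)$. Then $\{0<V\le v\}=\{0<Z\le v\}\cup\{Z\le-w\}$, so

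$$\mathbb E[Z;\,0<V\le v]=\varphi(0)-\varphi(v)-\varphi(w)=0.$$

By symmetry, $\mathbb E[Z\mid V]=0$.

**The strict inequality.** If $\alpha_2=\alpha_1$, an optimal pair for $m=2$ gives equality in (4) almost surely. Hence $V=Z$ when $|Z|<a$, and $V,Z$ have opposite signs whenever they differ.

Let $A=\{0<V<s\}$ for small $s>0$. Then $\Pr(A)\ge cs$, and $Z\le s$ on $A$. The first moment constraint gives $\mathbb E[|Z|;A]\le2s\Pr(A)$. The second gives

$$\Pr(A)=\mathbb E[Z^2;A]\le2\sqrt s\,\Pr(A)+\mathbb E[Z^2;|Z|>s^{-1/2}].$$

The last term is $o(s)$ as $s\to0$, a contradiction.

**Upper bound on $1-\alpha_m$.** Take a feasible pair, and let $\pi_v$ be the law of $Z$ given $V=v$. Put

$$q_v(u)=\sum_{j\le m/2}h_j(v)h_j(u),\qquad N(v)=q_v(v).$$

Moment matching gives $\pi_v(\{v\})N(v)^2\le\int q_v^2\,d\pi_v=N(v)$.

The Hermite recurrences give $(h_j^2+h_{j-1}^2)'(v)=2v\,h_{j-1}(v)^2$. Pair the terms of $N$ from the top, leaving at most the constant $h_0^2$. It follows that

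$$N(v)\ge N(0)=\sum_{k\le m/4}\binom{2k}{k}4^{-k}\sim\sqrt{m/\pi}.$$

Therefore $1-\alpha_m\le(1+o(1))\sqrt{\pi/m}$.

**Lower bound on $1-\alpha_m$.** We split $\gamma$ into shifted lattices and then correct their moments exactly. Fix $\varepsilon>0$, and put $\omega=(1+\varepsilon)\sqrt{2m}$ and $\ell=2\pi/\omega$. For $v\in[-\ell/2,\ell/2)$, define

$$L_v=\ell\sum_{k\in\mathbb Z}\varphi(v+k\ell)\,\delta_{v+k\ell}.$$

The average of $L_v$ over uniform $v$ is $\gamma$.

Let $\zeta_j$ be the orthonormal Hermite functions in $L^2(dx)$. We use the following classical facts. The functions $\zeta_0,\dots,\zeta_m$ span $\{p\varphi:\deg p\le m\}$, and $|\zeta_j|\le1$. Moreover, for $s>0$,

$$\int\zeta_j(x)e^{\mathrm i\xi x}dx=\sqrt{2\pi}\,\mathrm i^j\zeta_j(\xi),\qquad \sum_{j\ge0}e^{-2sj}\zeta_j(\xi)^2=\frac{e^{-\xi^2\tanh s}}{\sqrt{\pi(1-e^{-4s})}}.$$

The second identity is Mehler's formula. Define the real function

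$$f_v(x)=\sqrt{2\pi}\sum_{k\ne0}e^{-\mathrm ik\omega v}\sum_{j=0}^m\mathrm i^j\zeta_j(k\omega)\zeta_j(x).$$

Its average over $v$ is zero. Poisson summation, followed by expansion of $p\varphi$ in the $\zeta_j$, gives

$$\int p\,dL_v=\int p\,(1+f_v)\,d\gamma\qquad(\deg p\le m).$$

Choose $s>0$ with $(1+\varepsilon)^2\tanh s>s$. For $j\le m$, Mehler's formula yields

$$|\zeta_j(k\omega)|\le C_s\exp\!\big(-m[k^2(1+\varepsilon)^2\tanh s-s]\big).$$

Hence $\rho_m:=\sup_{v,x}|f_v(x)|\to0$. The measure

$$\pi_v=\frac{L_v+(\rho_m-f_v)\gamma}{1+\rho_m}$$

is nonnegative, has the Gaussian moments of orders $0,\dots,m$, and averages to $\gamma$. Taking $V$ uniform and $Z\sim\pi_V$ gives a feasible pair with

$$\Pr(Z=V)=\frac{\gamma([-\ell/2,\ell/2])}{1+\rho_m}\sim\frac{\sqrt{\pi/m}}{1+\varepsilon}.$$

Let $\varepsilon\to0$. □

### A.4. A channel for one coordinate

We first record a standard form of the local central limit theorem.

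**Lemma 2.** *Fix $s,k\ge0$. For large $n$, the density $g_s$ exists and is $C^k$. Moreover, $g_s^{(k)}\to\varphi^{(k)}$ uniformly and in $L^1$.*

**Proof.** The decay of $\widehat F$ excludes lattice laws, so $|\widehat F|<1$ away from zero. Together with the expansion at zero and the decay, this gives $|\widehat F(\xi)|\le(1+\xi^2)^{-b}$ for some $b>0$. For any fixed $n_1$ and all large $n$,

$$|\widehat F(\xi/\sqrt n)|^{n-s-1}\le(1+\xi^2/n)^{-bn/2}\le(1+\xi^2/n_1)^{-bn_1/2}.$$

Also $|\widehat F'(\xi)|\le|\xi|$. Take $n_1$ large. By dominated convergence, $\xi^k\widehat F(\xi/\sqrt n)^{n-s}$ and its derivative converge in $L^1$ and $L^2$ to $\xi^ke^{-\xi^2/2}$ and its derivative.

Fourier inversion gives uniform convergence. Plancherel's identity gives $(1+|x|)(g_s^{(k)}-\varphi^{(k)})\to0$ in $L^2$, and Cauchy–Schwarz then gives convergence in $L^1$. □

**Lemma 3.** *Fix $m\ge0$, $t\ge1$ and $\alpha\in(\alpha_m,1)$, and put $\varepsilon=(\alpha-\alpha_m)/8$. There are $R\ge1$ and a probability measure $\nu$ with the following property. For all large $n$, there are a Markov kernel $K(dv\mid u)$ and a measurable family of signed measures $\sigma_v$ on $[-R,R]$, of total variation at most $3$, such that:*

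1. *$K(\cdot\mid u)\ge\varepsilon\nu$ for every $u$.*
2. *$\gamma(du)K(dv\mid u)=\nu(dv)(\gamma+\sigma_v)(du)$, and $\int\sigma_v\,\nu(dv)=0$.*
3. *The function $r_v(z)=\int g_t(u-z)\varphi(u)^{-1}\sigma_v(du)$ satisfies $|r_v(z)|\le C|z|^{m+1}$ and $|r_v'(z)|\le C|z|^m$ for all $v,z$.*
4. *If $V\sim K(\cdot\mid U)$, then $\Pr(V\ne U)\le\alpha-2\varepsilon$.*

**Proof.** Take an optimal pair for Problem 2. Let $\nu_0$ be the law of $V$, and let $\pi_v$ be the conditional law of $Z$, chosen to match the moments for every $v$. Let $\eta>0$ be a small constant, fixed below in terms of $m$ and $\varepsilon$.

*Truncation.* Call $v$ bad if

$$\sum_{j=0}^m\int_{|u|>R}|h_j|\,d(\pi_v+\gamma)>\eta,$$

and good otherwise. The $\nu_0$-mean of the left side tends to zero as $R\to\infty$. Choose $R\ge1$ with $\nu_0(\mathrm{bad})\le\varepsilon$ and $\Pr(|Z|>R)\le\varepsilon$.

Let $\tau_v$ be the restriction of $\pi_v-\gamma$ to $[-R,R]$. Then $\int\tau_v\,d\nu_0=0$, and $|\int h_j\,d\tau_v|\le\eta$ for good $v$ and $0\le j\le m$.

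Pick a real $v_*$ that is not an atom of $\nu_0$, and put $\nu=(1-\varepsilon)\nu_0+\varepsilon\delta_{v_*}$. For $v\ne v_*$, set $\sigma_v^0=\tau_v$ if $v$ is good and $\sigma^0_v=0$ otherwise. Set

$$\sigma^0_{v_*}=\frac{1-\varepsilon}{\varepsilon}\int_{\mathrm{bad}}\tau_v\,d\nu_0=-\frac{1-\varepsilon}{\varepsilon}\int_{\mathrm{good}}\tau_v\,d\nu_0.$$

These measures have $\nu$-average zero. Each has total variation at most $2$, is bounded below by $-\gamma$, and satisfies $|\int h_j\,d\sigma_v^0|\le\eta/\varepsilon$ for $0\le j\le m$.

*Moment correction.* By Lemma 2, $G_j=(-1)^jg_t^{(j)}/(\sqrt{j!}\,\varphi)$ converges to $h_j$ uniformly on $[-R,R]$. Thus $|\int G_j\,d\sigma_v^0|\le2\eta/\varepsilon$ for large $n$.

The Gram matrix of $G_0,\dots,G_m$ in $L^2([-1,1],\gamma)$ has an invertible limit. So for large $n$ there are functions $b_0,\dots,b_m$, supported on $[-1,1]$, with $\int b_jG_k\,d\gamma=\mathbf 1\{j=k\}$ and $|b_j|\le C_m$. Here $C_m$ depends only on $m$. Fix $\eta$ so that $2(m+1)C_m\eta\le\varepsilon^2$, and define

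$$\sigma_v=(1-2\varepsilon)\Big(\sigma_v^0-\sum_{j=0}^m\Big(\int G_j\,d\sigma_v^0\Big)b_j\gamma\Big).$$

These measures have average zero and total variation at most $3$. They annihilate $G_0,\dots,G_m$ and satisfy $\sigma_v\ge-(1-\varepsilon)\gamma$.

*Verification.* The measure $\nu(dv)(\gamma+\sigma_v)(du)$ is a probability law with $u$-marginal $\gamma$, and it dominates $\varepsilon\,\gamma\otimes\nu$. Disintegrating it gives properties 1 and 2. Its diagonal has mass at least

$$(1-2\varepsilon)(1-\varepsilon)\Pr(Z=V,\ V\text{ good},\ |Z|\le R)\ge1-\alpha_m-5\varepsilon.$$

Since $\|g_0-\varphi\|_1\to0$, property 4 follows. Finally, $r_v^{(j)}(0)=0$ for $j\le m$, while $|r_v^{(m+1)}|\le3\|g_t^{(m+1)}\|_\infty/\varphi(R)\le C$. Taylor's theorem gives property 3. □

For $|T|=t$, write $z_T=n^{-1/2}\sum_{b\in T}X_b$. Given $X_T$, the update has density $g_t(\cdot-z_T)$. Property 2 therefore gives

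$$\Pr(V\in dv\mid X_T)=(1+r_v(z_T))\,\nu(dv).\tag{5}$$

### A.5. Proof of Theorem 2(a)

With $m=t$, the leakage in (5) has order $n^{-(t+1)/2}$ for bounded records. The next lemma shows that this is small enough to cancel for all $T$ at once.

**Lemma 4.** *Let $n\ge t$, and let $r:\mathbb R^t\to\mathbb R$ be symmetric and measurable, with $|r|\le\rho$. There is $w:\mathbb R^n\to\mathbb R$ such that*

$$\|w\|_\infty\le C_t\,\rho\,n^{t/2+1/8},\qquad \mathbb E[w(X)\mid X_T]=r(X_T)\quad(|T|=t).$$

*If $r$ depends measurably on a parameter, so does $w$.*

**Proof.** Write the Hoeffding decomposition $r(x)=\sum_{S\subseteq[t]}r_{|S|}(x_S)$, where

$$r_s(x_1,\dots,x_s)=\sum_{S\subseteq[s]}(-1)^{s-|S|}\,\mathbb E[r(X_1,\dots,X_t)\mid X_S=x_S].$$

Each $r_s$ is symmetric, is bounded by $2^t\rho$, and integrates to zero in each of its variables. Define

$$\mathcal Er(x)=\sum_{S\subseteq[n],\,|S|\le t}r_{|S|}(x_S).$$

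Then $\mathbb E[\mathcal Er\mid X_T]=r(X_T)$ and $\|\mathcal Er\|_\infty\le Cn^t\|r\|_\infty$.

Put $B=\rho n^{t/2}$ and $q=8t+2$. Expand $\mathbb E[(\mathcal Er)^q\mid X_T]$ over tuples $(S_1,\dots,S_q)$. A term vanishes if some index outside $T$ lies in exactly one of the sets. Every remaining tuple uses at most $qt/2$ indices outside $T$, so there are at most $Cn^{qt/2}$ such tuples. Hence, uniformly in $X_T$,

$$\mathbb E[(\mathcal Er)^q\mid X_T]\le CB^q.$$

Let $W=\mathcal Er\cdot\mathbf 1\{|\mathcal Er|>Bn^{1/8}\}$. By symmetry, $\mathbb E[W\mid X_T]=r^\circ(X_T)$ for one symmetric function $r^\circ$. The moment bound gives $|r^\circ|\le CBn^{-(q-1)/8}\le CBn^{-t}$.

Now $w=\mathcal Er-W+\mathcal Er^\circ$ has the required conditional expectations, and $|w|\le Bn^{1/8}+CB$. Each step preserves measurability in a parameter. □

Apply Lemma 3 with $m=t$. Put $L=n^{1/(4t+4)}$ and $\mathcal B=[-L,L]^n$. Since all moments of $F$ are finite, $n\Pr(|X_1|>L)$ decays faster than every power of $n$. Define

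$$K_1(\cdot\mid x)=\begin{cases}K(\cdot\mid n^{-1/2}\sum_bx_b),&x\in\mathcal B,\\ \nu,&x\notin\mathcal B.\end{cases}$$

Let $\tilde g$ be the subdensity of $n^{-1/2}\sum_{b\le n-t}X_b$ on the event that all these summands lie in $[-L,L]$. By a union bound, we may choose a version satisfying everywhere

$$0\le g_t-\tilde g\le n\Pr(|X_1|>L)\,\|g_{t+1}\|_\infty.$$

As in (5), $\mathbb E[K_1(dv\mid X)\mid X_T]=(1+\tilde r_v(X_T))\nu(dv)$, where

$$\tilde r_v(X_T)=\mathbf 1\{\max_{b\in T}|X_b|\le L\}\int\frac{\tilde g(u-z_T)}{\varphi(u)}\,\sigma_v(du).$$

This function is symmetric, and $\int\tilde r_v\,\nu(dv)=0$. Property 3 gives

$$|\tilde r_v|\le C(L/\sqrt n)^{t+1}+Cn\Pr(|X_1|>L)\le Cn^{-t/2-1/4}.$$

Lemma 4 supplies $w_v$ with $|w_v|\le Cn^{-1/8}$ and $\mathbb E[w_v\mid X_T]=\tilde r_v(X_T)$. Put $\bar w=\int w_v\,\nu(dv)$, so that $\mathbb E[\bar w\mid X_T]=0$. Define

$$K_2(dv\mid x)=K_1(dv\mid x)-\big(w_v(x)-\bar w(x)\big)\nu(dv).$$

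This kernel has total mass one. It is nonnegative for large $n$, because $K_1\ge\varepsilon\nu$. For every $T$ of size $t$,

$$\mathbb E[K_2(dv\mid X)\mid X_T]=\nu(dv).$$

So its output is exactly independent of $X_T$. The output differs from $U$ with probability at most $\alpha-2\varepsilon+\Pr(X\notin\mathcal B)+Cn^{-1/8}$, which is at most $\alpha-\varepsilon$ for large $n$.

Apply $K_2$ independently to the $P$ columns of $(X_{bi})$. The columns are independent, so the whole message is independent of the rows indexed by $T$. Its conditional law given $D_T$ depends only on those rows, which proves $t$-privacy. The ticket count is binomial with success probability at most $\alpha-\varepsilon$, and Hoeffding's inequality gives (2). □

### A.6. Proof of Theorem 2(b)

A mask might try to concentrate its leakage on a few records. The next lemma limits this.

**Lemma 5.** *Let $\Phi_1,\dots,\Phi_P\in\mathbb R^N$ be i.i.d., with $\mathbb E\Phi_i\Phi_i^\top$ equal to the identity. Let $y\in[-1,1]^P$ be any random vector, and put $S=\sum_iy_i\Phi_i$. Suppose $c>0$ and*

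$$\mathbb E\sum_kS_k\ge cP\sqrt N,\qquad P\ge64N/c^2,\qquad 0\le\tau\le cP/(4\sqrt N).$$

*Then $N^{-1}\sum_k\Pr(S_k>\tau)\ge c^2/4$.*

**Proof.** For $B\subseteq[N]$, let $f_B(\Phi)=|\langle\mathbf 1_B,\Phi\rangle|$. Then $\mathbb Ef_B(\Phi_i)\le\sqrt{|B|}$. Put

$$W=\max_B\sum_i\big(f_B(\Phi_i)-\mathbb Ef_B(\Phi_i)\big).$$

Let $\epsilon_i$ be independent fair signs. We use symmetrization and then the contraction inequality, which says that applying a 1-Lipschitz map to each summand does not increase the expected maximum of Rademacher sums [18, Chapter 26]. They give

$$\mathbb EW\le2\,\mathbb E\max_B\sum_i\epsilon_if_B(\Phi_i)\le2\,\mathbb E\max_B\Big\langle\mathbf 1_B,\sum_i\epsilon_i\Phi_i\Big\rangle\le2N\sqrt P.$$

For the random set $A=\{k:S_k>\tau\}$,

$$\sum_kS_k\le N\tau+\sum_if_A(\Phi_i)\le N\tau+P\sqrt{|A|}+W.$$

Both $N\tau$ and $\mathbb EW$ are at most $cP\sqrt N/4$. Thus $\mathbb E\sqrt{|A|}\ge c\sqrt N/2$, and Jensen's inequality gives $\mathbb E|A|\ge c^2N/4$. □

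For one coordinate, put $e_j=\binom nj^{-1/2}\sum_{|T|=j}\prod_{b\in T}X_b$. We claim that

$$\mathbb E|e_j-h_j(U)|\to0.\tag{6}$$

Let $p_k=n^{-k/2}\sum_bX_b^k$. By Newton's identities, $n^{-j/2}\sum_{|T|=j}\prod_{b\in T}X_b$ is the coefficient of $z^j$ in the formal series $\exp(\sum_k(-1)^{k-1}p_kz^k/k)$. In every $L^q$ with $q<\infty$, $p_1=U$ stays bounded, $p_2\to1$, and $p_k\to0$ for $k\ge3$. The coefficient of $z^j$ in $e^{Uz-z^2/2}$ is $h_j(U)/\sqrt{j!}$. This proves (6).

Take the certificate (3) with $m=t$, and choose $H\ge1$ bounding all $|\psi_j|$. For any rule with $\mathbb E\|\mathcal M\|_0\le\alpha P$, equations (3) and (6) give

$$\mathbb E\sum_{j=1}^t\sum_{i=1}^P\psi_j(V_i)e_{j,i}\ge(c_0-o(1))P.$$

The error does not depend on the rule or on $P$. For large $n$, some $j$ therefore contributes at least $c_0P/(2t)$.

Put $c_1=c_0/(2tH)$ and $\tau=c_1P/(4n^{t/2})$. Let $X_*$ be the candidate's standardized gradient. The server computes

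$$S^{(j)}=\frac1H\sum_i\psi_j(V_i)\,X_{*i}\prod_{l=2}^jX_{b_li}\qquad(1\le j\le t),$$

and answers "member" if some $S^{(j)}$ exceeds $\tau$. This test does not depend on the rule.

For a fresh candidate, the cross terms in $\mathbb E(S^{(j)})^2$ vanish, so this moment is at most $P$. Hence $\mathrm{FPR}\le tP/\tau^2\le Cn^t/P$.

For a member, $\{b_1,\dots,b_j\}$ is a uniform $j$-subset. Apply Lemma 5 to the index $j$ found above, with

$$N=\binom nj,\qquad \Phi_i=\Big(\prod_{b\in T}X_{bi}\Big)_{|T|=j},\qquad y_i=\psi_j(V_i)/H.$$

The entries of $\Phi_i$ are orthonormal, and $N\le n^t$. So $\mathrm{TPR}\ge c_1^2/4$ when $P\ge64n^t/c_1^2$. □

### A.7. Proof of Theorem 3

**(a)** Apply the kernel of Lemma 3 independently to each $U_i+d_i$, and take its output minus its input as the mask. The message equals the vector of outputs minus the fixed vector $d$, which does not affect mutual information.

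The shift changes the probability of a ticket by at most $|d_i|\,\|g_0'\|_1\le C|d_i|$. So (2) holds when $\|d\|_\infty$ is small enough.

As in (5), the $i$th output has conditional law $(1+r_v(d_i+z_T))\nu(dv)$. Compare this with the fixed probability law $(1+r_v(d_i))\nu(dv)$, which dominates $\varepsilon\nu$ by property 1. Mutual information is at most the mean relative entropy to any fixed law, and relative entropy is at most the $\chi^2$ divergence. By property 3, coordinate $i$ contributes at most

$$\frac1\varepsilon\,\mathbb E\int|r_v(d_i+z_T)-r_v(d_i)|^2\nu(dv)\le C\,\mathbb E\big[z_T^2(|d_i|+|z_T|)^{2m}\big]\le C\Big(\frac{|d_i|^{2m}}n+\frac1{n^{m+1}}\Big).$$

Information adds over the independent columns, and the law of $V$ given $D_T$ depends only on the corresponding gradient rows. This proves both claims.

**(b)** The law $F$ has infinite support, since $\widehat F$ decays. Its orthogonal polynomials $Q_j$ can therefore be scaled so that

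$$\mathbb E[Q_j(X_1)X_1^k]=0\quad(k<j),\qquad \mathbb E[Q_j(X_1)X_1^j]=\sqrt{j!}.$$

For one coordinate,

$$g_0(u)\,\mathbb E[Q_j(X_1)\mid U=u]=\mathbb E\big[Q_j(X_1)\,g_1(u-X_1/\sqrt n)\big].$$

Expand $g_1(\cdot-z)$ to order $j$. The remainder has $L^1$ norm at most $|z|^{j+1}\|g_1^{(j+1)}\|_1$. By Lemma 2, the right side multiplied by $n^{j/2}$ converges in $L^1$ to $h_j\varphi$. Also $\|h_j(g_0-\varphi)\|_1\to0$, by Lemma 2 and the uniform moment bounds. Hence

$$\mathbb E\big|n^{j/2}\mathbb E[Q_j(X_1)\mid U]-h_j(U)\big|\to0.\tag{7}$$

Using the certificate (3), the server computes

$$S=\sum_{i=1}^P\sum_{j=1}^mn^{j/2}\psi_j(V_i)Q_j(X_{*i}),$$

and answers "member" if $S>c_0P/2$. For a fresh candidate, $S$ has mean zero and variance at most $Cn^mP=o(P^2)$. Thus $\mathrm{FPR}\to0$.

For a member, we use that $V$ is conditionally independent of the records given $U$. Given $(U,V)$, the $X_{*i}$ are therefore independent, each with its conditional law given $U_i$. It follows that $\mathbb E\operatorname{Var}(S\mid U,V)\le Cn^mP=o(P^2)$. By (7) and (3),

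$$\frac SP\ge1-\frac{\|\mathcal M\|_0}P-\frac1P\sum_i\chi(U_i)-o_{\Pr}(1).$$

By Chebyshev's inequality, the average of the $\chi(U_i)$ tends to $\mathbb E\chi(Z)$ in probability. So $S/P\ge c_0-o_{\Pr}(1)$, and $\mathrm{TPR}\to1$. □

### A.8. Proofs of Corollary 1 and Propositions 1 and 2

**Corollary 1.** By Pinsker's inequality, the advantage of a $t$-attack is at most $\max_T\sqrt{I(V;D_T)/2}$. So Theorem 3(a) makes every $\alpha>\alpha_m$ sufficient with an update-only rule. Theorem 2(a) makes every $\alpha>\alpha_t$ sufficient with an arbitrary rule.

Conversely, Theorem 3(b) excludes $\alpha<\alpha_m$ for update-only rules. For arbitrary rules, the budget condition implies $\mathbb E\|\mathcal M\|_0\le(\alpha+o(1))P$. Apply Theorem 2(b) with $\min(m,t)$ in place of $t$ and a slightly larger $\alpha$, ignoring any extra known records. This excludes $\alpha<\alpha_{\min(m,t)}$. □

**Proposition 1.** Put $y_i=\operatorname{sign}(V_i)\mathbf 1\{i\notin J\}$, and choose $s>0$ with $\Pr(|Z|<s)<1-\alpha$. Then

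$$\sum_iy_iU_i=\sum_{i\notin J}|U_i|\ge s\big(P-|J|-\#\{i:|U_i|<s\}\big).$$

For large $n$, the expectation is at least $cP$. Apply Lemma 5 with $N=n$, $\Phi_i=(X_{bi})_b$ and $\tau=cP/(4\sqrt n)$. The test $\langle X_*,y\rangle>\tau$ has $\mathrm{TPR}\ge c^2/4$. By Chebyshev's inequality, $\mathrm{FPR}\le P/\tau^2\le Cn/P$. □

**Proposition 2.** Let $y=\operatorname{sign}V$ and $A=\{b:\langle X_b,y\rangle>\tau\}$. An unchanged coordinate contributes $|U_i|$ to $\langle U,y\rangle$, and a ticket contributes at least $-|U_i|$. Therefore

$$\sqrt n\,\Delta\le\sum_b\langle X_b,y\rangle\le n\tau+\mathbf 1_A^\top Xy\le n\tau+\sqrt{|A|P}\,\|X\|_{\mathrm{op}}.$$

This gives the bound on $|A|$. The score of a fresh record has second moment at most $\rho^2P$, and Chebyshev's inequality completes the proof. □
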